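# A Short Proof of the Halpern–Petride Characterization of Global Function Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the agents in a network $N$, commonly known to lie in a set $\mathcal N$, must all learn the value $f(N)$. Halpern and Petride showed that this is possible iff, for each network in $\mathcal N$, bisimilarity to some finite depth determines the value of $f$. We give a shorter proof in their model: agents are deterministic, communication is reliable and organized in rounds, and a sender tells its edges apart only by their labels. Our agents run the definition of bisimilarity as a program, sending each other the sets of positions that they consider possible. This removes the need for a full-information protocol, for views, and for a separate mechanism to spread the answer. Under explicit assumptions about incoming edges and about what counts as new information, the same idea gives one short correctness proof for two programs of Halpern and Petride.

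## 1 Introduction

Suppose that every agent in a network $N$ must learn some quantity $f(N)$, such as the number of agents or the largest input. An agent starts with its own input and the labels on its outgoing edges, and it is common knowledge that $N$ lies in a set $\mathcal N$. Whether the task is solvable depends on $\mathcal N$. Angluin [1980] showed that symmetry can prevent agents without distinct names from electing a leader. Attiya, Snir, and Warmuth [1988] showed that no non-constant Boolean function can be computed on anonymous rings of unknown size. Yamashita and Kameda [1996] analyzed several kinds of initial knowledge using trees called *views*, and Boldi and Vigna [1999] characterized the relations that can be computed given arbitrary knowledge.

Halpern and Petride [2007] (HP from now on) gave a criterion in terms of bisimilarity. Their Theorem 2.3 says that $f$ can be computed iff, for each $N\in\mathcal N$, there is a $k$ such that an agent of $N$ is $k$-bisimilar only to agents of networks with the same value of $f$. We give a simpler proof of this theorem, for arbitrary $\mathcal N$ and $f$, in HP's model of deterministic agents communicating reliably in rounds.

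Necessity follows from the usual indistinguishability induction, which goes back to Angluin; we claim nothing new there. The simplification is in sufficiency. HP have agents collect everything that they can, prove that the collected information amounts to a bisimilarity class, and add a second kind of message so that an agent can stop without blocking its neighbors. We let each agent send the class itself, as a set of candidate positions. Two things then come for free.

1. The rule for updating the set is the definition of bisimilarity, so nothing has to be decoded.
2. Neighbors live in the same network. If an agent's set determines $f$, then so does the next set of each agent that hears from it. Thus an agent can simply stop, and nobody is left waiting.

The closest idea in earlier work is due to Kuusisto [2013], who uses modal types as states and messages in order to characterize message-passing automata. Pruning candidates against the candidates of one's neighbors is also familiar from constraint propagation [Mackworth 1977].

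The rest of the paper is organized as follows. Section 2 contains the model and the entire proof. In Section 3 we apply the same idea to HP's standard and counterfactual programs, assuming that agents know their incoming edges and that new information covers all that they learn about their position. The appendix examines our conventions about naming edges.

## 2 Characterizing the computable functions

A *network* $N$ is a finite simple directed graph with labeled nodes and edges. The nodes are the agents, and the label of a node is its input. We write $In_N(i)$ for the set of incoming neighbors of $i$. The *local information* of an agent consists of its input and the multiset of labels on its outgoing edges. The *type* of an edge consists of its label and a bit saying whether the reverse edge is present.

Fix a set $\mathcal N$ of networks and a function $f$ on $\mathcal N$. A *position* is a pair $(N,i)$, where $N\in\mathcal N$ and $i$ is an agent of $N$. Let $X$ be the set of positions, and put $f(N,i)=f(N)$.

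In a *protocol*, all agents follow the same deterministic rules, which may depend on $\mathcal N$ and $f$. As in HP, local computation is unrestricted. An agent's initial state is determined by its local information. In each round, it sends on each outgoing edge a possibly empty message, determined by its state and the label of the edge. Its next state is determined by its current state and the multiset of pairs (type, message) from its incoming edges. Some states carry an output. The protocol *computes $f$ on $\mathcal N$* if, in every $N\in\mathcal N$, every agent eventually outputs a value, and all outputs equal $f(N)$. HP leave some of these conventions implicit, but the proof of their Lemma 2.2 relies on them (see also the appendix).

The system may be synchronous or asynchronous. In the latter case we assume, with HP, that messages carry round numbers, that they are eventually delivered, and that an agent can tell when it has received all its messages for a round. Lock-step delivery is always one possibility. It therefore suffices to prove sufficiency for asynchronous systems and necessity for synchronous ones.

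**Definition 2.1** (HP)**:** We write $(N,i)\sim_0(N',i')$ if the two positions have the same local information. We write $(N,i)\sim_{k+1}(N',i')$ if they have the same local information and there is a bijection $g:In_N(i)\to In_{N'}(i')$ such that, for all $j\in In_N(i)$,

- the edges $(j,i)$ and $(g(j),i')$ have the same type, and
- $(N,j)\sim_k(N',g(j))$. ∎

Let $C_k(x)=\{y\in X: x\sim_k y\}$. Taking $g$ to be the identity shows that $x\in C_k(x)$.

Intuitively, $C_k(x)$ is the set of places where the agent at $x$ might be after $k$ rounds. For example, let $\mathcal N$ consist of the unweighted unidirectional rings with distinct inputs, and let $N$ be the ring $a\to b\to c\to a$. The agent with input $a$ begins with all positions that have input $a$. After three rounds, it keeps only those whose successive predecessors have inputs $c,b,a$. Since inputs are distinct, these all lie in copies of $N$.

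**Theorem 2.2** (HP, Theorem 2.3)**:** *In the model above, $f$ can be computed on $\mathcal N$ iff for every $N\in\mathcal N$ there is a $k$ such that, for all agents $i$ of $N$ and all $(N',i')\in X$, if $(N,i)\sim_k(N',i')$ then $f(N')=f(N)$.*

**Proof:** The condition says that $f$ is constant on $C_k(N,i)$ for each agent $i$ of $N$.

*Sufficiency.* Each agent runs the following program.

> $S:=$ the set of positions with my local information
> **repeat**
>  send $S$ on all outgoing edges
>  **if** $f$ is constant on $S$ **then** output that constant and halt
>  receive this round's sets $S_1,\dots,S_d$, on edges of types $\tau_1,\dots,\tau_d$
>  $S:=$ the set of positions $(N',i')$ with my local information whose incoming neighbors can be enumerated as $j_1,\dots,j_d$ so that each edge $(j_s,i')$ has type $\tau_s$ and $(N',j_s)\in S_s$

The last line is Definition 2.1. That is,

$(*)$ if agent $i$ of $N$ receives $C_k(N,j)$ from each $j\in In_N(i)$, then its new set is $C_{k+1}(N,i)$.

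Fix $N\in\mathcal N$, and let $t(i)$ be the least $k$ such that $f$ is constant on $C_k(N,i)$. If $(j,i)$ is an edge, then every member of $C_{k+1}(N,i)$ lies in the same network as some member of $C_k(N,j)$. Hence

$$t(i)\le t(j)+1. \tag{$**$}$$

Number each agent's messages from $0$. We claim that every agent $i$ with $t(i)\ge k$ sends $C_k(N,i)$ as message $k$. This is clear for $k=0$. Suppose that it holds for $k$ and that $t(i)\ge k+1$. Then $i$ does not halt after message $k$. By $(**)$, each $j\in In_N(i)$ has $t(j)\ge k$, and so sends $C_k(N,j)$. By $(*)$, $i$ then sends $C_{k+1}(N,i)$, proving the claim.

Thus $i$ reaches the set $C_{t(i)}(N,i)$, outputs the value of $f$ on it, and halts. This value is $f(N)$, because the set contains $(N,i)$.

*Necessity.* Take a protocol that computes $f$, and let $s_m(x)$ be the state at position $x$ after $m$ synchronous rounds. We show by induction on $m$ that, for all $x$, $y$, and $k\ge m$,

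$$x\sim_k y \quad\text{implies}\quad s_m(x)=s_m(y).$$

For $m=0$, the two positions have the same local information. Now let $x\sim_k y$ with $k\ge m+1$. The bijection $g$ pairs their incoming neighbors so that paired edges have the same type and paired neighbors are related by $\sim_{k-1}$. By the induction hypothesis, $s_m(x)=s_m(y)$, and paired neighbors also have the same state at time $m$. So $x$ and $y$ receive the same multiset of pairs, and $s_{m+1}(x)=s_{m+1}(y)$.

Given $N$, choose a time $k$ by which each of its finitely many agents has output $f(N)$. If $(N,i)\sim_k(N',i')$, then $i'$ goes through the same states as $i$ up to time $k$. It too outputs $f(N)$, so $f(N')=f(N)$. ∎

The proof also gives the exact running time. In a synchronous system, agent $i$ outputs after receiving $t(i)$ rounds of messages. The necessity argument shows that no protocol computing $f$ lets it output sooner.

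The sets in the program may be infinite, but the messages need not be. An immediate induction shows that $\sim_k$ is an equivalence relation, so $C_k(x)$ can be named by $k$ together with any one of its members. If we choose a member with the fewest agents, then a message consists of a round number and one marked network with no more agents than the actual one.

It is worth recording what has disappeared. HP first prove a three-way equivalence between bisimilarity, agreement under the full-information protocol, and agreement under all protocols. Only the implication from the first to the third remains here. The induction that recovers bisimilarity from full-information transcripts is replaced by $(*)$, which is a definition. HP's protocol also relays the value of $f$ separately, so they must argue that each agent follows the full-information run until that value arrives. This is replaced by $(**)$.

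A proof by views, in the style of Yamashita and Kameda or of Boldi and Vigna, must construct the trees and then identify equality of depth-$k$ views with $\sim_k$. A proof by modal types needs a similar identification. The proof above uses only the sets that occur in the statement of the theorem, and the only property of $\sim_k$ that it needs beyond the definition is reflexivity.

## 3 Programs that forward new information

HP go on to show that two programs without rounds succeed whenever the condition of Theorem 2.2 holds (their Theorems 3.1 and 4.1). They do so by comparing each run with a run of the full-information protocol. The idea behind $(*)$ and $(**)$ makes that comparison unnecessary.

We use the framework of Fagin, Halpern, Moses, and Vardi [1995]. A *system* $\mathcal R$ is a set of runs. Each run $r$ has a network $N_r\in\mathcal N$, and $r_i(m)$ is the local state of agent $i$ at time $m$. Throughout this section we assume that agents have perfect recall. We also assume that each local state records the agent's local information and a fixed list of distinct names for its incoming neighbors, with the types of their edges.

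Let $S\subseteq X$. Agent $i$ *knows $S$* at time $m$ of $r$ if $(N_{r'},i')\in S$ whenever $r'_{i'}(m')=r_i(m)$ with $r'\in\mathcal R$. It *knows $S$ of* its incoming neighbor $j$ if, in every such case, $(N_{r'},j')\in S$, where $j'$ is the agent that $i'$ calls by $i$'s name for $j$. By perfect recall, both kinds of knowledge persist. Knowing the value of $f$ means knowing $V_r=\{y\in X:f(y)=f(N_r)\}$.

**Theorem 3.1:** *Let $\mathcal R$ be as above, and let $\mathcal N$ and $f$ satisfy the condition of Theorem 2.2. Suppose that in the run $r\in\mathcal R$, for every edge $(j,i)$ and every set $S$ that $j$ ever knows, $i$ eventually knows $S$ of $j$ or knows $V_r$. Then every agent in $r$ eventually knows $V_r$.*

**Proof:** Let $U$ be the set of agents that never know $V_r$. An agent that knows $V_r$ of a neighbor knows $V_r$. Hence all incoming neighbors of an agent in $U$ are in $U$.

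We show by induction on $k$ that each $i\in U$ eventually knows $C_k(N_r,i)$. For $k=0$, this follows from its local information. If the claim holds for $k$, then $i$ eventually knows $C_k(N_r,j)$ of each of its finitely many incoming neighbors $j$. It then knows $C_{k+1}(N_r,i)$, since the names provide the bijection in Definition 2.1. But $C_k(N_r,i)\subseteq V_r$ for some $k$, so $U$ is empty. ∎

Both of HP's programs act on items of new information. Under the standard program $Pg^{GC}$, agent $j$ sends each item $T$ to every outgoing neighbor $i$. Under the counterfactual program $Pg^{GC}_{cb}$, it does so unless it believes that, were it not to send $T$, agent $i$ would still eventually believe $T$ of $j$ or believe some value of $f$.

HP describe new information only informally, so our next result depends on fixing a meaning for it. We take an item to be a set of positions, count the initial local information as an item, and assume the following.

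- **(N1)** Every set that an agent ever knows contains the intersection of finitely many of its items.
- **(N2)** An agent that receives an item knows it of the sender.

We need two features of the semantics that HP adopt from Halpern and Moses [2004]. First, belief ranges over the indistinguishable situations of least rank, and the runs of the protocol are exactly those of rank $0$. So, in these runs, beliefs are true, and belief about positions coincides with knowledge in the system of these runs. Second, every situation is among those closest to itself. So a true counterfactual with a true antecedent has a true consequent.

**Corollary 3.2:** *Let $\mathcal R$ consist of the runs, with reliable delivery, of a protocol that acts in those runs as $Pg^{GC}$ or $Pg^{GC}_{cb}$ prescribes. Suppose that $\mathcal R$ satisfies the assumptions of this section, including (N1) and (N2), and that $\mathcal N$ and $f$ satisfy the condition of Theorem 2.2. Then, in every run, every agent eventually knows the value of $f$.*

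**Proof:** By (N1) and the persistence of knowledge, it suffices to check the hypothesis of Theorem 3.1 when $S$ is an item of $j$. If $j$ sends $S$ to $i$, then (N2) applies. If not, then $j$ believes the counterfactual, which is therefore true. Its antecedent is true as well. Hence $i$ eventually knows $S$ of $j$ or knows $V_r$. ∎

## A Naming edges

In Section 2, an agent tells its outgoing edges apart only by their labels, and its incoming edges only by their types. We show that the first convention is forced by HP's statement and that the second costs nothing. Hella et al. [2015] study such distinctions systematically, and the sorting argument below is adapted from their comparison of broadcast models.

### A.1 Outgoing edges

Theorem 2.2 becomes false if agents can address equally labeled outgoing edges separately. Let $N$ have agents with inputs $a,b,c,d$ and edges
$$a\to b,\quad a\to c,\quad b\to d,\quad c\to d,\quad d\to a.$$
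Let $N'$ have two agents $u_1,u_2$ with each input $u$, and, for $s=1,2$, edges
$$a_1\to b_s,\quad a_2\to c_s,\quad b_s\to d_s,\quad c_s\to d_s,\quad d_s\to a_s.$$
Give all edges the same label. Both networks are strongly connected, and induction on $k$ gives $(N,u)\sim_k(N',u_s)$ for all $k$. So the condition fails when $\mathcal N=\{N,N'\}$ and $f$ is the number of agents.

Now let each agent with input $a$ send $1$ on one edge and $2$ on the other. Each recipient pairs its input with the number received, and these pairs are flooded for seven rounds. Every agent sees two distinct pairs in $N$ and four in $N'$, and so can compute $f$. Thus, for the theorem to hold, any names for outgoing edges must be included in the edge labels.

### A.2 Incoming edges

Theorem 2.2 remains true if each agent's incoming edges are numbered $1,\dots,d$, the agent sees the number on which each message arrives, and protocols must work for every numbering. Sufficiency is unaffected.

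For necessity, fix linear orders on the types and on the classes of each $\sim_k$. Number the incoming neighbors $j$ of each position $(N,i)$ in lexicographic order of the sequences
$$(\text{type of }(j,i),\ C_0(N,j),\ C_1(N,j),\ \dots),$$
breaking ties arbitrarily. Suppose that $(N,i)\sim_{k+1}(N',i')$. A routine induction shows that each $\sim_{m+1}$ is an equivalence relation refining $\sim_m$. So the bijection of Definition 2.1 preserves these sequences through the term $C_k$, and the two sorted lists agree through that term. The bijection that preserves the numbering therefore also satisfies Definition 2.1. Using it as $g$ in the proof of necessity shows that the messages agree edge by edge.

## References

Angluin, D. (1980). Local and global properties in networks of processors. In *Proc. 12th ACM Symp. on Theory of Computing*, pp. 82–93.

Attiya, H., M. Snir, and M. K. Warmuth (1988). Computing on an anonymous ring. *Journal of the ACM 35*(4), 845–875.

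Boldi, P. and S. Vigna (1999). Computing anonymously with arbitrary knowledge. In *Proc. 18th ACM Symp. on Principles of Distributed Computing*, pp. 181–188.

Fagin, R., J. Y. Halpern, Y. Moses, and M. Y. Vardi (1995). *Reasoning about Knowledge*. MIT Press.

Halpern, J. Y. and Y. Moses (2004). Using counterfactuals in knowledge-based programming. *Distributed Computing 17*(2), 91–106.

Halpern, J. Y. and S. Petride (2007). A knowledge-based analysis of global function computation. arXiv:0707.3435.

Hella, L., M. Järvisalo, A. Kuusisto, J. Laurinharju, T. Lempiäinen, K. Luosto, J. Suomela, and J. Virtema (2015). Weak models of distributed computing, with connections to modal logic. *Distributed Computing 28*(1), 31–53. arXiv:1205.2051.

Kuusisto, A. (2013). Modal logic and distributed message passing automata. In *Computer Science Logic 2013*, LIPIcs 23, pp. 452–468.

Mackworth, A. K. (1977). Consistency in networks of relations. *Artificial Intelligence 8*(1), 99–118.

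Yamashita, M. and T. Kameda (1996). Computing on anonymous networks. I. Characterizing the solvable cases. *IEEE Trans. on Parallel and Distributed Systems 7*(1), 69–89.
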